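# A Note on the Number of Prices Needed to Sustain an Optimal Assignment

Claude

*Autonomous unpublished manuscript*

**1.** Let $n\ge2$ plants be placed on $n$ locations, one to each. Plant $k$ earns a revenue $c_{ki}$ at location $i$ and ships $a_{k\ell}\ge0$ tons to plant $\ell\ne k$. It costs $b_{ij}>0$ to carry a ton from $i$ to $j\neq i$. An assignment $\sigma$ is optimal if it maximizes $c(\sigma)-T(\sigma)$, where

$$c(\sigma)=\sum_k c_{k\sigma(k)},\qquad T(\sigma)=\sum_{k\ne\ell}a_{k\ell}\,b_{\sigma(k)\sigma(\ell)} .$$

Without shipments, an optimal assignment is sustained by rents on locations. Only rent differences matter, so $n-1$ announced numbers let the plants confirm optimality, each consulting only its own revenues. With shipments, rents and local commodity prices do not in general suffice [Beckmann and Koopmans; Koopmans and Beckmann]. Later writers have examined when prices of this kind exist [Heffley; Hartwick; Starrett]. Their failure leaves open whether some other short list of numbers would do the work. We ask how long such a list must be.

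Suppose that $A=[a_{k\ell}]$ and $B=[b_{ij}]$ are public, and that row $k$ of $c$ is known only to plant $k$. Following [Hurwicz; Mount and Reiter], we admit signals of any kind. Each *signal* names an assignment, and each plant accepts or rejects the signal in the light of its own row. A system of signals is *$\varepsilon$-efficient* on a set of revenue matrices if, for every $c$ in that set,

1) some signal is accepted by all plants;

2) every signal accepted by all plants names an assignment whose net revenue is within $\varepsilon$ of the maximum.

The record of any deterministic exchange of messages that ends in an assignment is such a signal. Lower bounds therefore apply to auctions and negotiations too, even if all plants are truthful.

<u>Problem 1.</u> Let the revenues range over $0\le c_{ki}\le R$, with $R$ fixed and sufficiently large for the given $A,B$. Find the exponent $N=N(A,B)$ such that the smallest $\varepsilon$-efficient system has of the order of $\varepsilon^{-N}$ signals as $\varepsilon\to0$.

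We call $N$ the *number of prices*. It equals $n-1$ in the linear problem. Disclosure of all revenue differences by all plants would take $n(n-1)$ numbers.

Call $k$ and $\ell$ *partners* if $a_{k\ell}+a_{\ell k}>0$, and call a plant a *trader* if it has a partner. Let there be $s\ge2$ traders. We obtain a formula for $N$ (Theorem 1) and the following consequences.

- The largest possible value of $N$ is exactly $(n-1)^2-(n-s)(n-s-1)$ (Theorem 2). A single shipment can thus raise $N$ from $n-1$ to $3n-5$.
- For every pattern of shipments, and almost all tonnages and transport costs, $sn/44\le N<2sn$ (Theorem 3). This holds also for almost all locations in the Euclidean plane.
- If the pattern is well connected, then for almost all tonnages and transport costs, planar ones included, $N=(1-o(1))n^2$ (Theorem 4). Complete patterns qualify, as do most patterns with $(\ln n)^{10}$ or more partners per plant on average.

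The closest earlier results known to me are those of [Nisan and Segal; Segal]. They show that verifying efficiency amounts to exhibiting personalized prices, and that exponentially many are needed when agents have arbitrary private values for bundles. Both halves of the proof of Theorem 1 use their method. [Calsamiglia] gives an impossibility theorem under increasing returns. These lower bounds do not cover our case, in which each agent takes one object, all interactions are public, and the private data are those of the linear problem. I know of no earlier estimate of $N$ for the quadratic problem.

**2.** An assignment $\sigma$ *uses* the combinations $(k,\sigma(k))$. Put $x_{ki}(\sigma)=1$ if $\sigma$ uses $(k,i)$, and $0$ otherwise. A function is *linear* on a set of assignments if it agrees there with $z(\sigma)=\sum z_{ki}x_{ki}(\sigma)$ for some matrix $z$. Constants are linear.

A *tie* is the set $V$ of all optimal assignments for some real matrix $c$. Let $u(V)$ be the number of combinations used by its members, and let $r(V)$ be the dimension of the linear span of their permutation matrices. The tie is *covering* if $u(V)=n^2$.

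Let $Z(V)$ be the space of matrices $z$ that vanish at unused combinations and satisfy $z(\sigma)=0$ for all $\sigma\in V$. Then

$$\dim Z(V)=u(V)-r(V).$$

There are finitely many ties. We take $R$ so large that each arises from a matrix with $0<c_{ki}<R$. Two standard facts will be needed.

<u>Lemma 1.</u> (a) If a function is linear and non-negative on a tie, its zeros in that tie, if there are any, form a tie. (b) Every doubly stochastic matrix $\bar x$ is the mean of $x(\sigma)$ under a probability distribution on some tie.

*Proof.* For (a), subtract a small positive multiple of the function's coefficient matrix from $c$. For (b), minimize $\sum\mu_\sigma T(\sigma)$ subject to $\sum\mu_\sigma x(\sigma)=\bar x$ and $\mu\ge0$. This is feasible by Birkhoff's theorem. A dual solution $c$ satisfies $c(\sigma)\le T(\sigma)$, with equality where $\mu_\sigma>0$. ∎

<u>Theorem 1.</u> For all $A,B$ the exponent of Problem 1 exists, and

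$$N=\max_V\,[\,u(V)-r(V)\,]-(n-1). \tag{1}$$

The maximum is taken over all ties, and is attained at a covering tie.

*Proof.* For $\pi\in V$ let $Z(V,\pi)$ consist of those $z\in Z(V)$ with $z_{k\pi(k)}=0$ for all $k$. The map $z\mapsto(z_{k\pi(k)})_k$ takes $Z(V)$ onto the vectors of sum zero, as is seen by making $z$ constant on the used combinations of each row. Hence

$$\dim Z(V,\pi)=u(V)-r(V)-(n-1). \tag{2}$$

*Lower bound.* Let $V$ be any tie, arising from an interior matrix $c^0$, and fix $\pi\in V$. For $z$ in a small ball of $Z(V,\pi)$, the matrix $c^0+z$ has the same tie, and all other assignments fall short by a fixed positive margin. Let $\varepsilon$ be less than this margin.

Suppose one signal is accepted at both $c^0+z$ and $c^0+z'$. It names some $\rho\in V$. Given $\sigma\in V$, put

$$g_k=z_{k\sigma(k)}-z_{k\rho(k)},\qquad g'_k=z'_{k\sigma(k)}-z'_{k\rho(k)} .$$

Both lists sum to zero. Form a third matrix by taking row $k$ from $c^0+z$ if $g_k\ge g'_k$, and from $c^0+z'$ otherwise. Every plant still accepts the signal. At this matrix $\sigma$ exceeds $\rho$ in net revenue by

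$$\sum_k\max(g_k,g_k')=\tfrac12\sum_k|g_k-g'_k| ,$$

which must therefore be at most $\varepsilon$.

So $w=z-z'$ satisfies $|w_{k\sigma(k)}-w_{k\rho(k)}|\le2\varepsilon$ for all $k$ and all $\sigma\in V$. The choice $\sigma=\pi$ gives $|w_{k\rho(k)}|\le2\varepsilon$. Thus every entry of $w$ is at most $4\varepsilon$ in absolute value. To serve the whole ball, at least a constant times $\varepsilon^{-\dim Z(V,\pi)}$ signals are required.

*Upper bound.* Given $c$, let $\pi$ be optimal and start from $h_{ki}=c_{ki}-c_{k\pi(k)}$. If some combination is used by no assignment optimal for $h$, raise its entry just until it is so used. The assignments that were optimal remain so. Repeating this, we reach a matrix $h$ whose tie $V$ is covering and contains $\pi$, with

$$h_{k\pi(k)}=0,\qquad h(\sigma)\le T(\sigma)-T(\pi)\quad\text{for all }\sigma. \tag{3}$$

Announce $(\pi,h)$, and let plant $k$ accept if

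$$c_{ki}-h_{ki}\le c_{k\pi(k)}-h_{k\pi(k)}\qquad\text{for all } i. \tag{4}$$

The original matrix passes this test. Any matrix that passes it has $c(\sigma)-c(\pi)\le h(\sigma)\le T(\sigma)-T(\pi)$, so that $\pi$ is optimal for it.

The matrices $h$ so obtained are bounded below by $-R$, and hence bounded above by (3). For fixed $\pi$ and $V$ they lie in a translate of $Z(V,\pi)$, because the inequality in (3) is an equality on $V$. Round their entries up to multiples of $\varepsilon/n$. The system becomes $\varepsilon$-efficient, with $O(\varepsilon^{-\dim Z(V,\pi)})$ signals for each $\pi$ and each covering tie $V$. Together with (2) and the lower bound, this proves the theorem. ∎

**3.** Condition (4) says that plant $k$ is content with its location when it faces a rent schedule $h_{k1},\dots,h_{kn}$ of its own. Such discriminatory rents always sustain the optimum, and $N$ counts the degrees of freedom they must be allowed.

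The same number governs exact verification. Before rounding, the signals lie in finitely many affine spaces of dimension at most $N$. Conversely, the lower bound with $\varepsilon=0$ shows that distinct points of an $N$-dimensional ball need distinct signals. If signals are points of $\mathbb R^q$ and can be chosen continuously on some open part of that ball, invariance of domain gives $q\ge N$.

All permutation matrices together span a space of dimension $(n-1)^2+1$. Applying (1) to a covering tie gives

$$N\ge n-1. \tag{5}$$

Suppose $T$ is linear on the set of all assignments. In a covering tie every combination then breaks even at the efficiency rents, so the tie contains all assignments and $N=n-1$. This happens, for example, when all $b_{ij}$ are equal, although commodity prices can fail to exist in that case. Their failure alone thus says nothing about $N$.

The travelling salesman flows lie at the other extreme. Let $n\ge3$, and let each plant ship one ton to the next in cyclic order. At $c=0$ the optimal assignments are those that trace a shortest tour.

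If the shortest directed tour is unique, these are its $n$ rotations, which use every combination once. Then $u=n^2$ and $r=n$. No covering tie has smaller rank, since it contains assignments placing plant 1 at each of the $n$ locations. Hence

$$N=(n-1)^2 .$$

If $B$ is symmetric and the shortest tour is unique up to reversal, there are two families of $n$ rotations, each summing to the matrix of ones. Then $r\le2n-1$ and $N\ge(n-1)(n-2)$.

**4.** We next let only $s$ plants trade. The other $d=n-s$ plants still matter, since they must be rearranged whenever the traders move.

For a $d\times n$ matrix $c$, a *matching* $M$ assigns the rows to distinct columns. Call it *best* if it maximizes $c(M)$ among the matchings onto the same set of columns. For generic $c$, the best matchings use exactly $n-d+1$ entries of each row [Sturmfels and Zelevinsky; see also Fink and Rincón, Theorem 2.4]. The next lemma is a form of their result that allows degeneracy.

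<u>Lemma 2.</u> Let $1\le d<n$, and let every entry of $c$ belong to some best matching. Consider the matrices $z$ such that $z(M)=z(M')$ whenever $M,M'$ are best matchings onto the same set. They form a space of dimension at most $d(n-d+1)$.

*Proof.* Fix a row $k$ and subtract it from every row. This does not change the best matchings, and it makes row $k$ zero. Among all matchings of the other $d-1$ rows, consider those of greatest value, and call their column sets *$k$-optimal*. Write $M_I$ for such a matching onto a $k$-optimal set $I$. We have two facts.

(i) For every $j\notin I$, the matching $M_I+(k,j)$ is best. Indeed no matching has greater value.

(ii) If $i\in I$ and $(k,i)$ belongs to a best matching $M'+(k,i)$, then $I-i+j$ is $k$-optimal for some $j\notin I$.

To see (ii), let $I'$ be the column set of $M'$. In $M_I\cup M'$ an alternating path leads from $i$ to some $j\in I'\setminus I$. Exchanging edges along it gives matchings onto $I-i+j$ and $I'+i-j$ with unchanged total value. The second, completed by $(k,j)$, is a matching onto $I'+i$, and so is worth no more than $M'$. The first is therefore worth at least as much as $M_I$.

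Now perturb $c$ slightly to a matrix $\tilde c$ for which each $k$ has a unique $k$-optimal set $I_k$. Optimal sets and best matchings for $\tilde c$ are also such for $c$. Put

$$\Sigma=\{(k,j):j\notin I_k\},\qquad|\Sigma|=d(n-d+1).$$

By (ii) and uniqueness, every best matching for $\tilde c$ lies in $\Sigma$.

Let $z$ belong to the space in question and vanish on $\Sigma$. Then $z(M)=0$ for every best matching of $c$. Take $i\in I_k$. By (ii), applied to $c$, some $I=I_k-i+j$ is $k$-optimal. Since $n-d+1\ge2$, there is a column $j'\notin I_k+j$. By (i), both $M_I+(k,i)$ and $M_I+(k,j')$ are best. Hence $z_{ki}=z_{kj'}=0$, and so $z=0$. ∎

<u>Theorem 2.</u> If there are $s$ traders, $2\le s\le n$, then

$$N\le(n-1)^2-(n-s)(n-s-1)=(2s-1)n-s^2-s+1 .$$

Equality holds when the shipments form a chain $1\to2\to\dots\to s$, with any positive tonnages, and the locations lie on a one-way ring, $b_{ij}=(j-i)\bmod n$.

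*Proof.* Let $V$ be a covering tie, arising from $c$. We may move $c$ slightly within $c+Z(V)$ without changing $V$. By avoiding finitely many hyperplanes, we arrange that two matchings of the non-traders have equal value only if every $z\in Z(V)$ gives them equal value.

In an optimal assignment the non-traders form a best matching. So Lemma 2 applies, and the restrictions of the matrices in $Z(V)$ to the non-traders' rows form a space of dimension at most $d(s+1)$. (For $d=0$ this is trivial.)

The matrices in $Z(V)$ that vanish on those rows have $sn$ remaining entries. These obey at least $n$ independent equations, one for a member of $V$ placing a given trader at each location. Thus

$$u(V)-r(V)\le d(s+1)+sn-n, \tag{6}$$

and (1) gives the stated bound.

For the chain on the ring, $T$ is least exactly when plants $1,\dots,s$ occupy consecutive locations in that order. There are $n$ such arcs. Give non-trader $s+p$ the revenues $c_{s+p,\,i}=\eta\,pi$, where $\eta>0$. By the rearrangement inequality, the only best matching of the non-traders onto any set is the increasing one. Let $c_{1i}$ be minus the value of this matching for the arc that begins at $i$, and give the other traders zero revenues.

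For small $\eta$ the tie consists of one assignment for each arc, so $r=n$. Every trader uses every location. If $d\ge1$, then for each $j=0,\dots,s$ there is an arc leaving the locations $j+1,\dots,j+d$ free, and this puts plant $s+p$ at $p+j$. So $u\ge sn+d(s+1)$, and the right side of (6) is attained. ∎

**5.** The ring is a special geography, but the order of magnitude $sn$ is the rule. Fix the *pattern*, that is, the set of ordered pairs with $a_{k\ell}>0$, and let the positive tonnages vary freely. Let $B$ vary in one of three classes:

- *directed*: the $b_{ij}$, $i\ne j$, are arbitrary positive numbers;
- *symmetric*: the same, with $b_{ij}=b_{ji}$;
- *planar*: $b_{ij}=|p_i-p_j|$ for distinct points $p_1,\dots,p_n$ of the Euclidean plane.

"Almost all data" will mean all values of these parameters outside a relatively closed set of measure zero. For partners $k,\ell$ and locations $i\ne j$ put

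$$y_{k\ell ij}=x_{ki}x_{\ell j}+x_{kj}x_{\ell i}.$$

<u>Lemma 3.</u> For almost all data, in each class, every $y_{k\ell ij}$ is linear on every tie. In the directed class, so is every product $x_{ki}x_{\ell j}$ with $k,\ell$ partners.

*Proof.* In the symmetric and planar classes,

$$T=\sum_{(k,\ell)}\sum_{i<j}a_{k\ell}\,b_{ij}\,y_{k\ell ij}.$$

Let $V$ be a set of assignments on which some $y$ is not linear. There are then numbers $\alpha_\sigma$, $\sigma\in V$, with $\sum\alpha_\sigma x(\sigma)=0$ and $\sum\alpha_\sigma y(\sigma)\ne0$. The expression $F=\sum\alpha_\sigma T(\sigma)$ is a non-zero bilinear form in the tonnages and the $b_{ij}$, $i<j$.

It remains a non-zero function in the planar class, because the functions $|p_i-p_j|$ are linearly independent. Indeed a relation among them would extend by continuity to configurations in which only $p_i$ and $p_j$ coincide, and there $|p_i-p_j|$ alone fails to be differentiable.

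So $F$ is a non-zero analytic function on a connected open set, and its zeros form a relatively closed null set. But if $V$ is a tie, then $T$ is linear on $V$, and $F=0$. There are only finitely many sets $V$, which proves the assertion.

In the directed class the same argument applies with the products $x_{ki}x_{\ell j}$ in place of the $y$. ∎

Let the data be as in Lemma 3, and let $\sigma_1,\dots,\sigma_m$ belong to a tie $V$. Define their *closure* $W$ as the set of $\tau\in V$ such that, for all partners $k,\ell$,

$$\{\tau(k),\tau(\ell)\}=\{\sigma_t(k),\sigma_t(\ell)\}\quad\text{for some } t. \tag{7}$$

The closure is a tie. This follows from Lemma 1(a), applied to the sum of those $y$ which vanish at all the $\sigma_t$.

<u>Theorem 3.</u> For every pattern with $s\ge2$ traders and almost all data, in each of the three classes,

$$sn/44\le N<2sn .$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound we may take $n\ge4$, in view of (5).

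By Lemma 1(b), some tie carries a distribution under which every combination has probability $1/n$. Draw $m=\lfloor n/4\rfloor$ assignments $\sigma_t$ from it independently, and let $W$ be their closure. Fix a spanning forest of the graph of partners. It has at least $s/2$ edges.

Call an edge $k\ell$ of the forest *good at $t$* if no other draw places $k$ or $\ell$ at either of the locations $i=\sigma_t(k)$, $j=\sigma_t(\ell)$. In that case (7) shows that

$$x_{ki}-x_{\ell j}=0\quad\text{on }W,$$

which gives an element of $Z(W)$. These elements are linearly independent: for different $t$ they involve disjoint sets of combinations, and for one $t$ they are differences along the edges of a forest.

An edge is good at $t$ with probability at least $(1-p)^{m-1}$, where $p=4/n$. Since $1/(m+1)<p\le1/m$, we have

$$mp(1-p)^{m-1}\ge\Big(\frac m{m+1}\Big)^m\ge\frac1e .$$

The expected number of good pairs (edge, $t$) is thus at least $sn/8e$. By (1), $N+n-1\ge sn/8e$. By (5), $N\ge sn/16e>sn/44$. ∎

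**6.** When the plants are well connected by trade, the constant can be determined. Write $L=\ln n$. Call a pattern *well connected* if

(a) any two disjoint sets of at least $n/L^3$ plants are linked by at least $nL^3$ pairs of partners;

(b) in any set $Y$ of at most $n/L^3$ plants, at most $|Y|/L^3$ members have all their partners in $Y$.

If pairs become partners independently with probability $p\ge L^{10}/n$, both conditions hold with probability tending to one. This includes the complete pattern, $p=1$. For (a), there are at most $3^n$ pairs of sets, and by Chernoff's inequality each fails with probability at most $\exp(-nL^4/8)$. For (b), failure at some set of size $v$ has probability at most $(2n)^v\exp(-vL^7/2)$.

<u>Theorem 4.</u> (i) If all pairs of plants are partners, then for almost all directed data

$$N\ge n^2-2n\ln n-n .$$

(ii) There is an absolute constant $C$ such that, for every well connected pattern and almost all data, whether directed, symmetric or planar,

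$$N\ge n^2\,(1-C/\ln n).$$

*Proof of (i).* Draw $m=\lfloor2nL\rfloor+1$ assignments from the tie $V$ and the distribution used for Theorem 3. Since $n^2e^{-m/n}<1$, some such sample uses every combination.

Let $z^1,z^2,\dots$ be a basis of the matrices $z$ with $z(\sigma_t)=0$ for all $t$. By Lemma 3, every quadratic function of $x$ is linear on $V$, and in particular so is $\sum_h z^h(\sigma)^2$. Its zeros in $V$ form a tie. This tie contains the sample, and its permutation matrices lie in the span of those of the sample. So $u=n^2$ and $r\le m$, and (1) applies. ∎

In (ii) the squares are not available. Only partners constrain one another, and symmetric costs do not register an exchange of two partners' locations. We shall rule out enough of these exchanges by forbidding a few combinations in advance.

*Proof of (ii).* We may suppose $n$ large.

*Step 1: forbidden combinations.* Form a set $\Phi$ by including each combination independently with probability $1/L$. For an assignment $\sigma$, draw an arrow $k\to\ell$ if $k,\ell$ are partners and $(\ell,\sigma(k))\in\Phi$.

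Given $\sigma$ and disjoint sets $X,Y$ of at least $n/L^3$ plants, the probability of no arrow from $X$ to $Y$ is at most $\exp(-nL^2)$, by (a). There are at most $n!\,3^n$ choices of $\sigma,X,Y$. We can therefore fix $\Phi$ so that

(8) for every $\sigma$, and any disjoint sets $X,Y$ of at least $n/L^3$ plants, there is an arrow from $X$ to $Y$.

By Chernoff's inequality we can also require that $\Phi$ have at most $D=\lfloor2n/L\rfloor$ members in each row and column.

Put $q=n-2D$. There is a set $H$ of combinations, disjoint from $\Phi$, with exactly $q$ in every row and column. By the max-flow min-cut theorem, it suffices to check that any $f$ rows and $g$ columns meet in at least $q(f+g-n)$ permitted combinations. By symmetry let $f\le g=n-v$. There are at least $f(g-D)$ such combinations, and

$$f(g-D)-q(f+g-n)=f(D-v)+qv .$$

This is non-negative if $v\le D$. If $v>D$, it is at least

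$$(n-v)(D-v)+qv=nD-3Dv+v^2\ge nD-\tfrac94D^2\ge0 .$$

*Step 2: a sample.* Apply Lemma 1(b) to the matrix equal to $1/q$ on $H$ and zero elsewhere. Draw $m_0=\lceil3nL\rceil$ assignments independently from the resulting tie. None of them uses a combination in $\Phi$.

A combination in $H$ is missed with probability at most $n^{-3}$. Its expected number of uses is at most $7L$, so it is used more than $K=42L$ times with probability at most $2^{-K}$. Fix a sample in which neither event occurs for any combination.

Call a combination *private* to a member of the sample if no other member uses it. As long as some member has fewer than $n/L^2$ private combinations, discard one such member, and reckon privacy afresh among the rest. At most $m_0n/L^2$ combinations cease to be used.

We are left with $\sigma_1,\dots,\sigma_m$, where $m\le m_0$. Each has at least $n/L^2$ private combinations, and together they use $n^2-O(n^2/L)$ combinations. Let $W$ be their closure.

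*Step 3: one combination fixes nearly all the others.* Fix $t$, and use the arrows of $\sigma_t$. Let $Q_t$ be the set of plants $k$ for which $(k,\sigma_t(k))$ is private. For $\tau\in W$,

$$k\in Q_t,\quad k\to\ell,\quad\tau(k)=\sigma_t(k)\quad\Longrightarrow\quad\tau(\ell)=\sigma_t(\ell). \tag{9}$$

Indeed, the member of the sample that (7) supplies for $k,\ell$ places $k$ or $\ell$ at $\sigma_t(k)$. It cannot place $\ell$ there, as that combination is forbidden. So it places $k$ there, and by privacy it is $\sigma_t$.

From some plant $k_t\in Q_t$, at least a third of $Q_t$ can be reached by arrows within $Q_t$. Otherwise we could unite reachable sets one at a time until the union held between one and two thirds of $Q_t$. No arrow would lead from this union to the rest of $Q_t$, contrary to (8).

Let $X_t\subseteq Q_t$ be the set reached from $k_t$, including $k_t$. Let $Y_t$ be the set of plants outside $X_t$ that receive no arrow from it. Then $|X_t|\ge n/L^3$, and by (8), $|Y_t|<n/L^3$. Call $(k_t,\sigma_t(k_t))$ the *key* of $\sigma_t$. By (9),

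(10) any $\tau\in W$ that uses the key of $\sigma_t$ agrees with $\sigma_t$ outside $Y_t$.

No $\tau\in W$ uses two keys. If it used those of $\sigma_t$ and $\sigma_{t'}$, then any $k$ in the non-empty set $X_t\setminus Y_{t'}$ would have $\sigma_t(k)=\tau(k)=\sigma_{t'}(k)$, contrary to privacy.

Hence the linear function $1-\sum_t x_{k_t\sigma_t(k_t)}$ is non-negative on $W$. It vanishes on the sample. By Lemma 1(a) its zeros form a tie $W^*$, with

$$u(W^*)\ge n^2-O(n^2/L).$$

This tie is the union of the sets $W_t$ of members of $W$ that use the key of $\sigma_t$.

*Step 4: the rank.* Fix $t$. Put $Y^1=Y_t$, and let $Y^{h+1}$ consist of the members of $Y^h$ that have all their partners in $Y^h$. By (b), $|Y^h|\le n/L^{3h}$, so these sets are eventually empty.

We claim that, as $\tau$ ranges over $W_t$, a plant outside $Y^h$ takes at most $(2K)^{h-1}$ locations. For $h=1$ this is (10). A plant $\ell\in Y^h\setminus Y^{h+1}$ has a partner $k$ outside $Y^h$. For each location $i$ taken by $k$, at most $2K$ members of the sample place $k$ or $\ell$ at $i$. By (7), this leaves at most $2K$ locations for $\ell$. The claim follows by induction.

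The members of $W_t$ differ from $\sigma_t$ only in the rows of $Y_t$. Their span therefore has dimension at most

$$1+\sum_{h\ge1}|Y^h|\,(2K)^h\le1+n\sum_{h\ge1}(84/L^2)^h=O(n/L^2).$$

Summing over the $O(nL)$ values of $t$ gives $r(W^*)=O(n^2/L)$. The assertion now follows from (1). ∎

**7.** The number $N$ refers to high precision, and one might hope that a short signal would do if a substantial loss were tolerated. In general it will not. The following example adapts the set-disjointness argument used for auctions in [Nisan and Segal].

Let $n=2m$, and let there be $m$ towns with two locations each. Transport costs 1 within a town and 2 between towns. The plants form $m$ pairs, in each of which a supplier ships one ton to a customer. All revenues are 0 or 1, so that net revenue lies between $-2m$ and $m$.

<u>Theorem 5.</u> For these flows and costs, any system that is $\varepsilon$-efficient on the 0–1 revenue matrices has at least $2^{m(m-\varepsilon-2)}$ signals.

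*Proof.* For an $m\times m$ matrix $\theta$ of zeros and ones, let supplier $p$ earn $\theta_{pt}$ at either location of town $t$, and let its customer earn $1-\theta_{pt}$ there. No assignment has positive net revenue.

Choose an accepted signal for each $\theta$. Classify the matrices $\theta$ by this signal and by the $n$ revenues earned in the assignment it names. Each signal gives at most $2^{2m}$ classes. For a given class, let $\Gamma$ be the set of positions $(p,t)$ at which $\theta_{pt}$ is not constant. The class has at most $2^{|\Gamma|}$ members.

Suppose $\Gamma$ contains $g$ positions in distinct rows and columns. For each such $(p,t)$, take the revenues of supplier $p$ from a member of the class with $\theta_{pt}=1$, and those of its customer from a member with $\theta_{pt}=0$. Take all other revenues from any one member of the class.

The signal is still accepted, and its assignment still has net revenue at most zero. But placing each of these $g$ pairs in its town $t$, and each other pair in a remaining town, yields $g$. So $g\le\varepsilon$. By König's theorem $\Gamma$ is covered by at most $\varepsilon$ rows and columns, whence $|\Gamma|\le\varepsilon m$. Since there are $2^{m^2}$ matrices $\theta$, the bound follows. ∎

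Even a permitted loss of $n/4$ thus requires $n^2/8-n$ binary digits here. The linear problem with 0–1 revenues is verified exactly with $O(n\log n)$ digits.

For typical data with a bounded number of partners per plant, we have determined $N$ only up to a constant factor. For well connected patterns the conclusion is sharp: for almost all tonnages and transport costs, no system of signals saves more than a vanishing fraction of the numbers needed to disclose every revenue.
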